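\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}{Lemma}[subsection]
\newtheorem{prop}{Proposition}[subsection]
\newtheorem{defn}{Definition}[subsection]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{The price of a wrong link in logistic regression\\ with log-concave covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Let $y=\sign(x^T\beta^*+\sigma\epsilon)$, where $x\in\R^p$ is isotropic and log-concave, $\beta^*$ is a unit vector and $\sigma\le1/2$. The independent noise $\epsilon$ is symmetric, sub-exponential and of unit variance, but otherwise unknown. Logistic regression (without intercept, constrained to a large ball) is then misspecified, and in general inconsistent for $\beta^*$. We determine how much is lost.
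\\
Whether or not the $n$ observations are linearly separable, the error of the estimated direction is at most of order $\sqrt{\sigma p/n}+p/n+\sigma^2$. If $p$ exceeds an absolute constant, the last term improves to $\sigma^4(\log p)^4/p$ for most $\beta^*$. For small $\sigma$, Laplace covariates with Gaussian noise attain both bias terms, the second up to the logarithm. Thus logistic regression keeps the optimal rate of the well-specified model up to $n\sim p/\sigma^3$ in every direction, and up to $n\sim p^3/\sigma^7$ in most directions (ignoring logarithms), and in general no further.
\\
We also give a matching estimator, computable in time $O(np)$, with error $\sqrt{\eta p/n}+p/n$ at every sample size, where $\eta$ is the probability of a wrong label. It allows any independent noise that puts constant mass near zero, and it needs only density bounds for the low-dimensional marginals of $x$.

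\tableofcontents

\section{Introduction}
We observe $n$ independent copies of a pair $(x,y)$. The covariate vector $x\in\R^p$, $p\ge2$, is \textit{isotropic}: it has mean zero and identity covariance. The label is
\[
y=\sign(x^T\beta^*+\sigma\epsilon).
\]
The direction $\beta^*\in S^{p-1}$ and the noise-to-signal ratio $\sigma\in(0,1/2]$ are unknown. So is the law of the noise, of which we ask only that, for some constant $K$,
\begin{equation}\label{eq_noise}
\epsilon\text{ is symmetric and independent of }x,\qquad \E\epsilon^2=1,\qquad \E e^{|\epsilon|/K}\le2.
\end{equation}
This covers the probit and logit models, and also links with kinks or jumps. With $\ell(v):=\log(1+e^{-v})$, the estimator of interest is
\begin{equation}\label{eq_opt}
\hat\gamma\in\argmin_{\|\gamma\|\le M}\sum_{i=1}^n\ell(y_ix_i^T\gamma),\qquad
\hat\tau:=\|\hat\gamma\|,\qquad \hat\beta:=\hat\gamma/\hat\tau.
\end{equation}
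If $\hat\gamma=0$, then $\hat\beta$ is any unit vector. The radius $M$ guarantees existence and may be arbitrarily large.

Kuchelmeister and van de Geer \cite{KvdG} studied \eqref{eq_opt} for Gaussian $x$ and Gaussian $\epsilon$. Up to logarithms, they found the rate $p/n$ for $\hat\beta$ when $\sigma\lesssim p/n$, and $\sqrt{\sigma p/n}$ otherwise. The wrong link costs nothing there, because the covariates are rotationally invariant. We ask what it costs without this invariance.

\subsection{Problems caused by a wrong link}

\subsubsection{Loss of Fisher consistency}
The minimizer of the population risk is a multiple of $\beta^*$ if $\E[x\mid x^T\beta^*]$ is linear, as for elliptical distributions \cite{Ruud,LiDuan}. Otherwise there is usually a bias, which no amount of data removes. This creates a third regime next to the two in \cite{KvdG}, and one would like to know where it begins.

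One might expect a bias of order $\sigma$, the width of the region in which labels are noisy. Such a bias would wipe out the whole regime $\sqrt{\sigma p/n}$. We show that for log-concave covariates the bias is at most of order $\sigma^2$. In most directions and for large $p$, it is at most of order $\sigma^4/p$, up to logarithms. Both orders are attained (Theorems \ref{thm_upper} and \ref{thm_sharp}).

\subsubsection{Linear separation}
When $\sigma$ is small compared to $p/n$, the data may be linearly separable. Then $\hat\tau=M$, and $\hat\gamma$ cannot be analyzed by an expansion around a population minimizer. Our bounds for the direction hold in this case too, and they have no logarithmic factor in $n$ or $1/\sigma$.

\subsubsection{Removing the bias}
In the third regime a different estimator is needed. Estimating the link is delicate, since it varies on the unknown scale $\sigma$ and may be discontinuous. Theorem \ref{thm_match} shows that this can be avoided by comparing observations with nearly equal fitted index.

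\subsection{Related results}
For Gaussian covariates and logistic noise, Hsu and Mazumdar \cite{HM} determined the optimal rate for the direction up to logarithms. Chardon, Lerasle and Mourtada \cite{CLM} proved sharp bounds for the maximum likelihood estimator when $n\gtrsim p/\sigma$, and Chen and Mazumdar \cite{CM} found the optimal rate for the norm in that range. Without noise, the rate $p/n$ for log-concave covariates is due to Balcan and Long \cite{BL}.

The closest result under misspecification is \cite[Theorem 4]{CLM}. It covers a class of designs that includes the log-concave ones, and arbitrary labels. It bounds the excess logistic risk when the data are not separable, with polylogarithmic factors in the signal strength. Its target is the population minimizer, whose distance to $\beta^*$ is our main subject. For adversarial label noise, \cite{Ji} compare the classification error of logistic regression with the optimal error; such bounds do not resolve angles below the noise level.

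That conditional means are almost linear in most directions of a high-dimensional space goes back to Hall and Li \cite{HallLi}. For quantitative consequences in generalized linear models, see \cite{ALPV,EBD}. To our knowledge, neither the fourth power of $\sigma$ nor its product with $1/p$ has been identified before.

Among semiparametric methods, the rank correlation estimator \cite{Han} has rate $\sqrt{p/n}$ under smoothness conditions \cite{FHLZ}, but maximizes a discontinuous objective. Score estimators for monotone links are root-$n$ consistent for fixed $p$, under smoothness conditions \cite{BGH}. Efficient learners for general monotone links are known for Gaussian covariates \cite{WZDD}. Our matching estimator solves the population equation $\E\Cov(x,y\mid x^Tb)=0$, which also underlies \cite{BGH}, by pairwise differencing in the spirit of \cite{HP}. What is new is the rate in $n$, $p$ and the noise level jointly, in linear time and without smoothness.

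Several tools are borrowed. The splitting of the logistic loss and the convex localization come from \cite{KvdG}, see also \cite{CLM}. Working in a band around the decision boundary follows \cite{BL}, and the curvature bound is a small-ball argument \cite{Mendelson}. In Section \ref{sub_most} we adapt the second-order concentration method of Bobkov, Chistyakov and G\"otze \cite{BCG} and the energy method for projections \cite{Mattila}.

\subsection{Outline}
Section \ref{sec_main} states the results. Section \ref{sec_geo} reduces the bias to a single vector $g$, and Section \ref{sec_lc} bounds $g$ for log-concave covariates. Section \ref{sec_con} treats the empirical logistic risk and Section \ref{sec_match} one step of the matching estimator. The theorems are proved in Section \ref{sec_proofs}, and the lower bound for all estimators in Appendix \ref{sec_app}.

\subsection{Notation}
\begin{itemize}
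\item $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor. ``Most directions'' refers to the uniform probability measure on $S^{p-1}$.
\item $P_n$ is the sample average, $R(\gamma):=\E\ell(yx^T\gamma)$ and $R_n(\gamma):=P_n\ell(yx^T\gamma)$.
\item $\Lambda(v):=1/(1+e^{-v})$. The standard normal density and distribution function are $\varphi$ and $\Phi$.
\item $u:=x^T\beta^*$ (also used as an integration variable) and $\Pi:=I-\beta^*\beta^{*T}$.
\item For a confidence parameter $t>0$, we put $\mu:=(p+t)/n$.
\item The positive constants $c,C$, and those hidden in $\lesssim$, $\sim$ and $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on $K$ and on the constant $L$ of Definition \ref{def_reg}. For log-concave covariates, $L$ is absolute.
\end{itemize}

\section{Main results}\label{sec_main}

\subsection{Upper bounds for logistic regression}
\subsubsection{Statement of the result}

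\begin{thm}\label{thm_upper}
Let $x$ be isotropic and log-concave, let \eqref{eq_noise} hold, and let $0<\sigma\le1/2$, $t>0$ and $M\ge1/\mu$.
\begin{enumerate}
\item[(a)] For every $\beta^*$, with probability at least $1-2e^{-t}$,
\[
\|\hat\beta-\beta^*\|\lesssim\sqrt{\sigma\mu}+\mu+\sigma^2.
\]
\item[(b)] Let $p\ge p_0$, an absolute constant, and $\delta\in(0,1)$. There is a set of directions of measure at least $1-\delta$, depending only on $\delta$ and the law of $x$, such that for every $\beta^*$ in it, with probability at least $1-2e^{-t}$,
\[
\|\hat\beta-\beta^*\|\lesssim\sqrt{\sigma\mu}+\mu+\frac{\sigma^4\log^4p}{\delta p}.
\]
\item[(c)] If $\sigma\le c$ and $\mu\le c\sigma$, then for every $\beta^*$, with probability at least $1-2e^{-t}$,
\[
\big|\sigma\hat\tau-\pi/\sqrt3\big|\lesssim\sqrt{\mu/\sigma}+\sigma.
\]
\end{enumerate}
\end{thm}

In (b), one set of directions serves all noise laws, noise levels and sample sizes. Part (c) says that $\pi/(\sqrt3\hat\tau)$ estimates the standard deviation of small noise, whatever its shape. Theorem \ref{thm_general} is a more general version that does not need log-concavity. For Gaussian covariates its bias term is zero, which gives the direction bounds of \cite{KvdG} without $\log n$.

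\subsubsection{Idea of the proof}
Let $\tau_0\beta^*$ minimize the population risk on the line through $\beta^*$, and let $g$ be the gradient there. We show that the error is at most of order $\sqrt{\sigma\mu}+\mu+\|g\|$.

The vector $g$ is an integral of $\E[\Pi x\mid u]$ against the difference of the fitted and the true link. This difference acts as a kernel of bandwidth $\sigma$. It is odd because the noise is symmetric, so Taylor terms of order zero and two drop out. The term of order one drops out because the length $\tau_0$ has been optimized. Logistic regression thus produces by itself the kind of cancellation that higher-order kernels are designed for \cite{Horowitz}. With three derivatives we get $\|g\|\lesssim\sigma^4$.

Log-concavity gives only one derivative in the worst direction. In a random direction, a Fourier argument gives three. The factor $1/p$ comes from applying the Poincar\'e inequality on the sphere twice.

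\subsection{The bias terms are attained}
\subsubsection{Statement of the result}

\begin{thm}\label{thm_sharp}
Let $x$ have independent Laplace coordinates of unit variance, let $\epsilon\sim\mathcal N(0,1)$, and let $M\ge n/p$. There are absolute constants $c,C,p_0$ such that the following holds for $0<\sigma\le c$.
\begin{enumerate}
\item[(a)] For every $p\ge2$ there is a direction $\beta^*$, depending on $\sigma$, such that
\[
\Prob\big[\|\hat\beta-\beta^*\|\ge c\sigma^2\big]\ge3/4\qquad\text{for all }n\ge Cp/\sigma^3.
\]
\item[(b)] For $p\ge p_0$ and all $\beta^*$ in a set of measure at least $0.9$,
\[
\Prob\big[\|\hat\beta-\beta^*\|\ge c\sigma^4/p\big]\ge3/4\qquad\text{for all }n\ge Cp^3/\sigma^7.
\]
\end{enumerate}
\end{thm}

Here $x$ and $-x$ have the same law. So this form of symmetry does not suffice for the extension of Fisher consistency suggested in \cite[Section 3.2.2]{KvdG}. We do not know whether the factor $\log^4p$ in Theorem \ref{thm_upper}(b) can be removed.

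\subsubsection{Idea of the proof}
Once $\|g\|$ exceeds the stochastic error, it is also a lower bound for the error. We then expand $g$. In (a), the decision boundary is at an angle of order $\sigma$ to a kink of the density. In (b), the leading coefficient is the difference between the kurtosis of the normal and the logistic distribution.

\subsection{An estimator without the bias}\label{sub_match}
\subsubsection{Statement of the result}
The following condition is a variant of the ``well-behaved'' distributions of \cite{DKTZ}.

\begin{defn}\label{def_reg}
Let $L\ge1$. An isotropic vector $x$ is $L$-regular if its projection on every subspace $V$ of dimension at most three has a density $f_V$ with
\[
f_V(z)\le Le^{-\|z\|/L}\ \text{ for all }z,\qquad f_V(z)\ge1/L\ \text{ for }\|z\|\le1/L.
\]
We write $r:=1/(2L)$.
\end{defn}

Every isotropic log-concave vector is $L$-regular for an absolute $L$ \cite{LV,KLT}. The definition involves no smoothness.

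The \textit{matching estimator} $\tilde\beta$ with step size $\lambda$ is defined for $n\ge8$ as follows. Let $a$ be the average of $(y-y')(x-x')$ over $\lfloor n/4\rfloor$ disjoint pairs of observations. If $a=0$, return any unit vector. Otherwise start at $b:=a/\|a\|$. For $j=J,J-1,\ldots,1$, where $J:=\lfloor\sqrt{n/8}\rfloor$, take $N:=\lfloor n/(4j^2)\rfloor$ unused observations and do the following.
\begin{enumerate}
\item Cut $[-r,r)$ into $2N$ bins of equal length.
\item For each bin that contains the index $x^Tb$ of exactly two of the $N$ observations, form $(y-y')(x-x')$ from these two. Let $S$ be the projection of the sum of these vectors on $b^\perp$.
\item Replace $b$ by $(b+\lambda S/N)/\|b+\lambda S/N\|$. If now $a^Tb<0$, reflect $b$ in the hyperplane $a^\perp$.
\end{enumerate}
The final $b$ is $\tilde\beta$. This uses at most $n$ observations and $O(np)$ operations.

\begin{thm}\label{thm_match}
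Let $x$ be $L$-regular and $y=\sign(x^T\beta^*+\zeta)$, where $\zeta$ is any random variable independent of $x$ with $\Prob[|\zeta|\le r/8]\ge\pi_0>0$. Let $\eta:=\Prob[y\ne\sign(x^T\beta^*)]$. There is a $\lambda_0=\lambda_0(L,\pi_0)>0$ such that for $0<\lambda\le\lambda_0$, all $\beta^*$ and all $n\ge8$,
\[
\E\|\tilde\beta-\beta^*\|^2\le C(L,\pi_0,\lambda)\Big(\frac{\eta p}{n}+\frac{p^2}{n^2}\Big).
\]
\end{thm}

The noise needs no symmetry, moments or density. If $\zeta=\sigma\epsilon$ with $\E\epsilon^2=1$, then $\eta\le L\sigma$, and the condition on $\zeta$ holds with $\pi_0=3/4$ whenever $\sigma\le r/16$. For Gaussian or logistic noise it holds for all $\sigma\le1/2$, with $\pi_0$ depending only on $L$.

\subsubsection{Idea of the proof}
Given the true index, $x$ and $y$ are independent. Given a wrong index, $y$ is positively correlated with the missing component of $\beta^*$. So $S$ points towards $\beta^*$ on average. Only pairs with different labels contribute to $S$, which makes its variance small when the noise is small. Binning causes a bias, but the oscillations of a monotone link over all bins sum to at most one.

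\subsection{A consequence about optimality}
The rate $\sqrt{\sigma p/n}+p/n$ cannot be improved even if the link is logistic and everything but $\beta^*$ is known. For Gaussian covariates this is essentially in \cite{HM}.

\begin{prop}\label{prop_lower}
Let $x$ be $L$-regular, $\epsilon$ logistic with unit variance, $0<\sigma\le1/2$ and $n\ge p$. If $\beta^*$ is uniform on $S^{p-1}$, then every estimator has error at least $c(\sqrt{\sigma p/n}+p/n)$ with probability at least $1/4$.
\end{prop}

Fix $t$ and $\delta$. Under the assumptions of Theorem \ref{thm_upper}, logistic regression attains this rate in every direction if $n\lesssim p/\sigma^3$, and in most directions if $n\lesssim p^3/(\sigma^7\log^8p)$. In the example of Theorem \ref{thm_sharp} it falls behind when $n\gg p/\sigma^3$ and $n\gg p^3/\sigma^7$, respectively, while the matching estimator keeps the rate.

\section{Geometry \& the population gradient}\label{sec_geo}
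In this section $x$ is $L$-regular, \eqref{eq_noise} holds and $\sigma\le1/2$.

\subsection{A moment bound}

\begin{lem}\label{lem_mom}
Let $b,b'$ be orthonormal, $v$ a unit vector, $q\ge0$ measurable and $j\ge0$ an integer. Then
\[
\E\,q(x^Tb,x^Tb')|x^Tv|^j\le C^{j+1}j!\iint q(u,z)e^{-(|u|+|z|)/C}\,du\,dz.
\]
\end{lem}

\begin{proof}
Project $x$ on the span of $b,b',v$. The norm $a$ of the projection bounds $|x^Tv|$, and $a^je^{-a/L}\le(2L)^jj!\,e^{-a/(2L)}$. Bound $a$ from below by the $\ell^1$-norm divided by $\sqrt3$, and integrate out the third coordinate if there is one.
\end{proof}

Since $\Lambda'(v)\le e^{-|v|}$, it follows that, for any distribution of the labels,
\begin{equation}\label{eq_hess}
\nabla^2R(\gamma)=\E\,\Lambda'(x^T\gamma)xx^T\preceq\frac{C}{\|\gamma\|}I.
\end{equation}

\subsection{The best length in the true direction}
Let $f$ be the density of $u$, and $f_+(u):=f(u)+f(-u)$.

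\begin{lem}\label{lem_length}
The function $\tau\mapsto R(\tau\beta^*)$ has a unique minimizer $\tau_0$, and $\kappa:=\sigma\tau_0\sim1$. The function $k(z):=\Lambda(\kappa z)-\Prob[\epsilon>-z]$ is odd almost everywhere, satisfies $|k(z)|\lesssim e^{-|z|/C}$, and
\begin{equation}\label{eq_foc}
\int_0^\infty k(u/\sigma)\,uf_+(u)\,du=0.
\end{equation}
\end{lem}

\begin{proof}
We have $\nabla R(\gamma)=\E(\Lambda(x^T\gamma)-1\{y=1\})x$. By the symmetry of $\epsilon$, the derivative of $R(\tau\beta^*)$ at $\tau=a/\sigma$ is $\sigma^2(D-G(a))$, where
\[
D:=\int_0^\infty z\,\Prob[\epsilon>z]f_+(\sigma z)\,dz,\qquad G(a):=\int_0^\infty z\,\Lambda(-az)f_+(\sigma z)\,dz.
\]
The function $G$ is continuous and strictly decreasing. By regularity,
\[
\min\{1/a,1/\sigma\}^2\lesssim G(a)\lesssim1/a^2\qquad(a>0).
\]
Also $D\sim1$, since $\E\epsilon^2=1$ and $\Prob[\epsilon>1/2]\gtrsim1$ by the Paley--Zygmund inequality. So the derivative is positive for $a\ge C$. If $\sigma\le c$, it is negative at $a=c$.

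Now let $c\le\sigma\le1/2$ and $A:=\{|u|>\sigma|\epsilon|\}$. By symmetry $\E yu=\E|u|1_A$, and by H\"older's inequality
\[
3/4\le1-\sigma^2\le\E u^21_A\le(\E|u|1_A)^{2/3}(\E u^4)^{1/3}.
\]
Hence $\E yu\gtrsim1$. The derivative at $\tau\ge0$ is at most $\tau/4-\E yu/2$, which is negative for $\tau$ below a constant.

In both cases the derivative has a unique zero, and $\kappa\sim1$. The equation $D=G(\kappa)$ is \eqref{eq_foc}. The other claims follow from $k(z)=-k(-z)=\Prob[\epsilon>z]-\Lambda(-\kappa z)$ for almost all $z>0$.
\end{proof}

\subsection{The gradient as a kernel average}
Define $\gamma_0:=\tau_0\beta^*$ and
\[
g:=\nabla R(\gamma_0)=\E\,k(u/\sigma)x.
\]
By the choice of $\tau_0$ we have $g=\Pi g$. Let $m(u):=f(u)\,\E[\Pi x\mid x^T\beta^*=u]$ and $m_-(u):=m(u)-m(-u)$. For $s\in[0,3]$, put
\[
\Delta_s(\beta^*):=\inf_{a\in\R^p}\ \esssup_{u>0}\ \frac{\|m_-(u)-a\,uf_+(u)\|}{u^s}.
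\]
This quantity does not depend on the noise. It is zero if $\E[x\mid u]$ is linear.

\begin{lem}\label{lem_kernel}
For $s\in[0,3]$, it holds that $\|g\|\lesssim\Delta_s(\beta^*)\,\sigma^{1+s}$.
\end{lem}

\begin{proof}
Since $k$ is odd, \eqref{eq_foc} gives for every $a\in\R^p$
\[
g=\int_0^\infty k(u/\sigma)\big(m_-(u)-a\,uf_+(u)\big)\,du.
\]
It remains to use $\int_0^\infty|k(u/\sigma)|u^s\,du\lesssim\sigma^{1+s}$.
\end{proof}

\section{The gradient for log-concave covariates}\label{sec_lc}
In this section $x$ is isotropic and log-concave.

\subsection{Every direction}

\begin{lem}\label{lem_every}
For every $\beta^*$, we have $\Delta_1(\beta^*)\lesssim1$ and $|\kappa-\pi/\sqrt3|\lesssim\sigma$.
\end{lem}

\begin{proof}
Fix a unit vector $v\perp\beta^*$, and let $f_2$ be the log-concave density of $(u,x^Tv)$. Then $v^Tm=\psi_+-\psi_-$ almost everywhere, where
\[
\psi_\pm(u):=\int\max\{\pm z,0\}f_2(u,z)\,dz.
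\]
By Pr\'ekopa's theorem, $\psi_\pm$ are log-concave. By regularity they are bounded on $\R$ and bounded below on $[-r,r]$. A bounded concave function on $[-r,r]$ is Lipschitz on $[-r/2,r/2]$. Applying this to $\log\psi_\pm$ gives $|\psi_\pm(u)-\psi_\pm(0)|\lesssim|u|$ for all $u$. Taking the supremum over a countable dense set of $v$ gives $\|m_-(u)\|\lesssim u$, which is the first claim with $a=0$.

The same argument gives $|f(u)-f(0)|\lesssim|u|$. Inserting this in \eqref{eq_foc},
\[
O(\sigma)=\int_0^\infty z\big(\Prob[\epsilon>z]-\Lambda(-\kappa z)\big)\,dz=\frac14-\frac{\pi^2}{12\kappa^2}.
\]
As $\kappa\sim1$, the second claim follows.
\end{proof}

\subsection{Most directions}\label{sub_most}
Let $\E_\beta$ denote the average over a uniform $\beta\in S^{p-1}$, while $\E$ acts on $x$. We use three known inequalities, in which $\psi$ is a smooth function and all constants are absolute:
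\begin{align}
\Var_\beta\psi(\beta)&\le\E_\beta\|\nabla\psi(\beta)\|^2/(p-1),\label{eq_sphere}\\
\Var\psi(x)&\lesssim(\log p)\,\E\|\nabla\psi(x)\|^2,\label{eq_klartag}\\
\Prob[\|x\|\le a\sqrt p]&\le a^{c\sqrt p}\qquad(0<a\le c).\label{eq_paouris}
\end{align}
The first is the Poincar\'e inequality on the sphere. The second is due to Klartag \cite{Klartag} and the third to Paouris \cite{Paouris}.

For a frequency $\omega\ge0$ and $\beta\in\R^p$, define
\[
W_\omega(\beta):=\E\,x\sin(\omega\beta^Tx)-\omega\beta\,\E\cos(\omega\beta^Tx).
\]
This field vanishes for Gaussian $x$. We treat low and high frequencies separately.

\subsubsection{Low frequencies}

\begin{lem}\label{lem_low}
Fix $C_0$. If $\omega^2\le C_0\log p$ and $p$ is large enough, then $\E_\beta\|W_\omega\|^2\lesssim(\log p)^4/p^2$. The constants depend only on $C_0$.
\end{lem}

\begin{proof}
Let $H:=xx^T-I$ and $H'_{ijl}:=x_ix_jx_l-\delta_{ij}x_l-\delta_{il}x_j-\delta_{jl}x_i$. For a symmetric matrix $A$, \eqref{eq_klartag} gives $\E\langle A,H\rangle^2\lesssim\|A\|^2\log p$. For a symmetric 3-tensor $T$, we have $\partial_l\langle T,H'\rangle=3\langle T_{\cdot\cdot l},H\rangle$, so $\Var\langle T,H'\rangle\lesssim\|T\|^2\log^2p$. By duality and Cauchy--Schwarz, every square-integrable $\psi=\psi(x)$ satisfies
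\begin{equation}\label{eq_dual}
\begin{gathered}
\|\E x\psi\|^2\le\Var\psi,\qquad\|\E H\psi\|^2\lesssim(\log p)\Var\psi,\\
\|\Cov(H',\psi)\|^2\lesssim(\log p)^2\Var\psi.
\end{gathered}
\end{equation}
In particular $\|\E H'\|^2=\sum_l\|\E Hx_l\|^2\lesssim p\log p$.

Write $W=W_\omega$, $\mathsf c=\cos(\omega\beta^Tx)$ and $\mathsf s=\sin(\omega\beta^Tx)$. Differentiating in $\beta$,
\begin{align*}
\partial_jW_i&=\omega\,\E H_{ij}\mathsf c+\omega^2\beta_i\,\E x_j\mathsf s,\\
\partial_l\partial_jW_i&=-\omega^2\,\E H'_{ijl}\mathsf s-\omega^2\delta_{jl}W_i+\omega^3\beta_i\,\E H_{jl}\mathsf c.
\end{align*}

\textit{The second derivative.} The map $\beta\mapsto\E\mathsf s$ is odd and $\omega$-Lipschitz, so $\E_\beta(\E\mathsf s)^2\lesssim\omega^2/p$ by \eqref{eq_sphere}. Since $\E H'\mathsf s=\Cov(H',\mathsf s)+\E H'\,\E\mathsf s$, we get $\E_\beta\|\E H'\mathsf s\|^2\lesssim\log^2p$. Hence
\[
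\E_\beta\|\nabla^2W\|^2\lesssim\log^4p+p\log^2p\ \E_\beta\|W\|^2.
\]

\textit{The mean of the first derivative.} The functions $\sqrt p\,\beta_i$ are orthonormal on the sphere. So Bessel's inequality gives $\|\E_\beta\beta\psi(\beta)\|^2\le\E_\beta\psi^2/p$. This has two consequences. First, $\|\E_\beta\beta(\E x\mathsf s)^T\|^2\le1/p$. Second, $x\mapsto\E_\beta\mathsf c$ is $(\omega/\sqrt p)$-Lipschitz, so its variance is $\lesssim\omega^2(\log p)/p$ by \eqref{eq_klartag}. With \eqref{eq_dual},
\[
\|\E_\beta\nabla W\|^2\lesssim(\log p)^4/p.
\]

The field $W$ is odd, so $\E_\beta W=0$. Applying \eqref{eq_sphere} to the entries of $W$ and then to those of $\nabla W$,
\[
\E_\beta\|W\|^2\le\frac{\|\E_\beta\nabla W\|^2}{p-1}+\frac{\E_\beta\|\nabla^2W\|^2}{(p-1)^2}
\lesssim\frac{\log^4p}{p^2}+\frac{\log^2p}{p}\,\E_\beta\|W\|^2.
\]
For large $p$, the last term can be moved to the left.
\end{proof}

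\subsubsection{High frequencies}
Let $\chi(\xi):=\E e^{i\xi^Tx}$.

\begin{lem}\label{lem_high}
There is an absolute $C_1\ge1$ such that for $1\le q\le c\sqrt p$,
\begin{align*}
\int_0^\infty\omega^q\,\E_\beta|\chi(\omega\beta)|^2\,d\omega&\le(C_1q)^{q/2},\\
\int_0^\infty\omega^q\,\E_\beta\|\nabla\chi(\omega\beta)\|^2\,d\omega&\le(C_1q)^{q/2}\sqrt p.
\end{align*}
\end{lem}

\begin{proof}
Replacing $\beta$ by $Z\sim\mathcal N(0,I/p)$ multiplies both integrals by $\E\|Z\|^{-q-1}$, which is at least one by Jensen's inequality. Let $x'$ be an independent copy of $x$, and $D:=\|x-x'\|/\sqrt p$. Then
\[
\E|\chi(\omega Z)|^2=\E e^{-\omega^2D^2/2},\qquad \E\|\nabla\chi(\omega Z)\|^2=\E\,x^Tx'e^{-\omega^2D^2/2}.
\]
Moreover $\int_0^\infty\omega^qe^{-\omega^2D^2/2}d\omega\le(Cq)^{q/2}D^{-q-1}$. The vector $(x-x')/\sqrt2$ is isotropic and log-concave, so integrating \eqref{eq_paouris} gives $\E D^{-2q-2}\le C^q$. Both claims now follow from Cauchy--Schwarz, as $\E(x^Tx')^2=p$.
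\end{proof}

\subsubsection{Three derivatives in a random direction}

\begin{prop}\label{prop_most}
For $p\ge p_0$ and $\delta\in(0,1)$, we have $\Delta_3(\beta)\lesssim(\log p)^4/(\delta p)$ on a set of directions of measure at least $1-\delta$.
\end{prop}

\begin{proof}
Let $V_\omega:=(I-\beta\beta^T)\E\,x\sin(\omega\beta^Tx)$. Its norm is at most $\|W_\omega(\beta)\|$, and at most $\|\nabla\chi(\omega\beta)\|$. Define
\[
A(\beta):=\int_0^\infty(\omega+\omega^3)\|V_\omega\|\,d\omega,\qquad A'(\beta):=\int_0^\infty\omega^2|\chi(\omega\beta)|\,d\omega.
\]
When both are finite, Fourier inversion gives, for the direction $\beta$,
\[
m_-(u)=\frac2\pi\int_0^\infty\sin(\omega u)V_\omega\,d\omega,\qquad
f_+(u)=\frac2\pi\int_0^\infty\cos(\omega u)\operatorname{Re}\chi(\omega\beta)\,d\omega.
\]
Therefore $\|m_-'(0)\|\lesssim A$, $\|m_-(u)-um_-'(0)\|\lesssim Au^3$ and $|f_+(u)-f_+(0)|\lesssim A'u^2$. Since $f_+(0)\gtrsim1$, the choice $a=m_-'(0)/f_+(0)$ shows that $\Delta_3\lesssim A(1+A')$.

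By Cauchy--Schwarz, $A'\le1+(\int_1^\infty\omega^6|\chi(\omega\beta)|^2d\omega)^{1/2}$. So $\E_\beta A'^2\lesssim1$ by Lemma \ref{lem_high}. For $A$, take $q:=8+\lceil3\log p\rceil$ and split the integral at $\omega_0:=e\sqrt{C_1q}\sim\sqrt{\log p}$. By Minkowski's inequality and Lemma \ref{lem_low}, the part below $\omega_0$ has $L^2$-norm at most of order
\[
\omega_0^4(\log p)^2/p\sim(\log p)^4/p.
\]
For the other part, Cauchy--Schwarz and Lemma \ref{lem_high} give
\[
\E_\beta\Big(\int_{\omega_0}^\infty\omega^3\|V_\omega\|\,d\omega\Big)^2
\le\omega_0^{8-q}\int_0^\infty\omega^q\,\E_\beta\|V_\omega\|^2d\omega
\le\omega_0^8e^{-q}\sqrt p\lesssim p^{-2}.
\]
Thus $\E_\beta A(1+A')\lesssim(\log p)^4/p$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Laplace covariates}

\begin{prop}\label{prop_laplace}
Let $x$ and $\epsilon$ be as in Theorem \ref{thm_sharp}, and $\sigma\le c$. Then $\|g\|\sim\sigma^2$ for some $\beta^*$. If $p\ge p_0$, then $\|g\|\sim\sigma^4/p$ for all $\beta^*$ in a set of measure at least $0.9$.
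\end{prop}

\begin{proof}
Let $k_0(z):=\Lambda(\pi z/\sqrt3)-\Phi(z)$. By Lemma \ref{lem_every}, $|k-k_0|(z)\lesssim\sigma e^{-|z|/C}$. The logistic law of unit variance has first absolute moment $2\sqrt3\log(2)/\pi$ and fourth moment $21/5$. Integrating tails, we find
\begin{equation}\label{eq_k0}
\begin{aligned}
\int\sign(z)k_0(z)\,dz&=\sqrt{2/\pi}-2\sqrt3\log(2)/\pi>0.03,\\
\int z^3k_0(z)\,dz&=(3-21/5)/4=-3/10.
\end{aligned}
\end{equation}

\textit{A bad direction.} For $\alpha\in(0,1]$, let $\beta^*=(\rho,\alpha\sigma,0,\ldots,0)$ with $\rho=\sqrt{1-\alpha^2\sigma^2}$. The density of $x_1$ is $h(a)=2^{-1/2}e^{-\sqrt2|a|}=2^{-1/2}-|a|+O(a^2)$. We substitute $z=u/\sigma$ for $x_1$ and use $\E x_2=0$. The second coordinate of $g$ becomes
\[
g_2=\frac\sigma\rho\int k(z)\,\E\,x_2h\Big(\frac{\sigma(z-\alpha x_2)}{\rho}\Big)dz
=-\sigma^2\int k_0(z)\,\E\,x_2|z-\alpha x_2|\,dz+O(\sigma^3).
\]
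The function $-\E x_2|z-\alpha x_2|/\alpha$ is bounded by one and tends to $\sign(z)$ as $\alpha\to0$. By \eqref{eq_k0}, the last integral is nonzero for some absolute $\alpha$. Then $\|g\|\gtrsim\sigma^2$ for small $\sigma$. The upper bound follows from Lemmas \ref{lem_kernel} and \ref{lem_every}.

\textit{Most directions.} Write $\beta=\beta^*$. Each coordinate has characteristic function $\chi_1(a)=1/(1+a^2/2)$. Let $\hat f(\omega):=\prod_j\chi_1(\omega\beta_j)$, and let $f_j$ be the density with characteristic function $\hat f_j(\omega):=\chi_1(\omega\beta_j)\hat f(\omega)$. Then
\[
\E\,x_je^{i\omega u}=i\omega\beta_j\hat f_j(\omega)=i\omega\beta_j\hat f(\omega)-\tfrac i2\omega^3\beta_j^3\hat f_j(\omega).
\]
If $\max_j\beta_j^2\le1/5$, the concavity of the logarithm gives $\hat f_j\le\hat f\le(1+\omega^2/10)^{-5}$. As $\max_j|\beta_j|\to0$, both characteristic functions tend to $e^{-\omega^2/2}$. By dominated convergence, $f$ and all $f_j$ then tend to $\varphi$ uniformly, with their first eight derivatives.

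The projection $\Pi$ removes the term proportional to $\beta_j$. So $m=-\frac12\Pi(\beta_j^3f_j''')_{j\le p}$, and by \eqref{eq_foc},
\[
g=-\tfrac12\Pi(\beta_j^3I_j)_{j\le p},\qquad I_j:=\int k(u/\sigma)\Big(f_j'''(u)-\frac{f_j^{(4)}(0)}{f(0)}\,uf(u)\Big)du.
\]
The function in parentheses is odd and has zero derivative at the origin. Its limit is $\varphi'''(u)-3u\varphi(u)=-u^3\varphi(u)$. By Taylor's theorem it equals $(-\varphi(0)+o(1))u^3+O(|u|^5+u^6)$. With \eqref{eq_k0}, uniformly in $j$,
\[
I_j=\big(\tfrac3{10}\varphi(0)+o(1)\big)\sigma^4\qquad\text{as }\sigma+\max_j|\beta_j|\to0.
\]
For uniform $\beta$ and $p\to\infty$, we have in probability $\max_j|\beta_j|\to0$, $p\sum_j\beta_j^4\to3$ and $p^2\sum_j\beta_j^6\to15$. Hence $p^2\|\Pi(\beta_j^3)_j\|^2\to15-9=6$, and the claim follows.
\end{proof}

\section{Concentration for the logistic loss}\label{sec_con}
In this section $x$ is $L$-regular, \eqref{eq_noise} holds, $\sigma\le1/2$ and $M\ge1/\mu$.

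\subsection{Two tools}
We use Bernstein's inequality \cite[Theorem 2.10]{BLM} in the following form. If $\E|X|^j\le hC^jj!$ for all $j\ge1$, then with probability at least $1-e^{-t}$,
\[
P_nX-\E X\lesssim\sqrt{ht/n}+t/n.
\]

\begin{lem}\label{lem_vc}
Let $A\subset\R^p$, and let $\mathcal S$ be a class of sets of VC dimension $O(p)$ with $\Prob[x\in S\mid x\in A]\ge c_0$ for all $S\in\mathcal S$. If $\Prob[x\in A]\ge C(c_0)\mu$, then with probability at least $1-e^{-t}$,
\[
P_n1_{S\cap A}\ge c_0\Prob[x\in A]/4\qquad\text{for all }S\in\mathcal S.
\]
\end{lem}

\begin{proof}
By Chernoff's bound, the number $N$ of observations in $A$ is at least $n\Prob[x\in A]/2$, except with probability $e^{-t}/2$. Condition on which observations these are. Their empirical frequencies are within $C\sqrt{(p+t)/N}\le c_0/2$ of the conditional probabilities, uniformly over $\mathcal S$, except with probability $e^{-t}/2$. This is the VC inequality \cite[Theorem 8.3.23]{Vershynin} combined with the bounded differences inequality.
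\end{proof}

\subsection{A bound for all noise levels}

\begin{prop}\label{prop_crude}
With probability at least $1-2e^{-t}$, $\|\hat\beta-\beta^*\|\lesssim\sigma+\mu$.
\end{prop}

\begin{proof}
Let $h:=\sigma+\mu$. We may assume that $h$ is below a small constant. We have $\ell(v)\le e^{-|v|}+|v|1\{v<0\}$, and $yu<0$ implies $|u|\le\sigma|\epsilon|$. Therefore
\[
\ell(yu/h)\le e^{-|u|/h}+|\epsilon|1\{|u|\le\sigma|\epsilon|\}.
\]
The $j$-th moment of the right-hand side is at most $hC^jj!$. Since $1/h\le M$, Bernstein's inequality gives $R_n(\hat\gamma)\le R_n(\beta^*/h)\le C_2h$ with probability at least $1-e^{-t}$. In particular $\hat\gamma\ne0$. An observation with $yx^T\gamma\le0$ has loss at least $\log2$ at $\gamma$. If $u>0$ and $x^T\hat\beta\le0$, this applies to $\hat\gamma$ or to $\beta^*/h$. So
\begin{equation}\label{eq_disagree}
P_n1\{u>0,\ x^T\hat\beta\le0\}\le3C_2h.
\end{equation}

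Let $\theta:=C_3h\le1$, $A:=\{0<u\le r\theta/2\}$, and $S_v:=\{x^Tv\le-r/2\}$ for unit vectors $v\perp\beta^*$. By regularity, $A$ has probability $\sim\theta$, and $S_v$ has conditional probability $\gtrsim1$ given $A$. For large $C_3$, Lemma \ref{lem_vc} gives $P_n1_{A\cap S_v}\ge c\theta>3C_2h$ for all $v$, with probability at least $1-e^{-t}$.

Write $\hat\beta=\beta^*\cos\vartheta+v\sin\vartheta$ with $\vartheta\in[0,\pi]$. If $\vartheta\ge\theta$, then $x^T\hat\beta\le0$ on $A\cap S_v$, which contradicts \eqref{eq_disagree}. Hence $\vartheta<\theta$.
\end{proof}

\subsection{The large noise case}

\begin{prop}\label{prop_local}
Suppose that $\mu\le c\sigma$ and $\|g\|\le c\sigma$, for a small enough constant $c$.
\begin{enumerate}
\item[(i)] With probability at least $1-2e^{-t}$,
\[
\|\hat\beta-\beta^*\|\lesssim\sqrt{\sigma\mu}+\|g\|,\qquad|\sigma\hat\tau-\kappa|\lesssim\sqrt{\mu/\sigma}+\|g\|/\sigma.
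\]
\item[(ii)] If also $\|g\|\ge C\sqrt{\sigma\mu}$ for a large enough $C$, then $\|\hat\beta-\beta^*\|\gtrsim\|g\|$ with probability at least $0.9-2e^{-t}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $T:=\tau_0\beta^*\beta^{*T}+\Pi$, $w:=Tx$ and $Q(v):=R_n(\gamma_0+Tv)-R_n(\gamma_0)$. Write $\hat\gamma=\gamma_0+T\hat v$. Since $\tau_0\lesssim1/\sigma\le c/\mu$, the point $\gamma_0$ is feasible, so $Q(\hat v)\le0$.

\textit{The gradient.} We have $\nabla Q(0)=P_n\xi$ with $\xi:=\ell'(\tau_0yu)yw$, and $\E\xi=Tg=g$. For $j\ge1$,
\[
\E\big[|\ell'(\tau_0yu)|^j\mid x\big]\le e^{-\tau_0|u|}+\Prob[\sigma|\epsilon|\ge|u|\mid x]\lesssim e^{-|u|/(C\sigma)}.
\]
For a unit vector $v$, $|w^Tv|\le\tau_0|u|+|x^T\Pi v|$. So Lemma \ref{lem_mom} gives $\E|\xi^Tv|^j\le\sigma C^jj!$. We apply Bernstein's inequality on a $1/2$-net of the sphere with at most $5^p$ points. As $\mu\le\sigma$, with probability at least $1-e^{-t}$,
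\begin{equation}\label{eq_grad}
\|P_n\xi-g\|\lesssim\sqrt{\sigma\mu}.
\end{equation}

\textit{The curvature.} Let $A:=\{|u|\le c'\sigma\}$, with $c'$ so small that $\tau_0|u|\le1$ and $|u|\le r$ on $A$. Then $A$ has probability $\sim\sigma$. For every unit $v'\perp\beta^*$, the conditional density of $(\tau_0u,x^Tv')$ given $A$ is $\gtrsim1$ on a centered square of side $\sim1$. So for some $c''$, the sets $\{|w^Tv|\ge c''\}$, $\|v\|=1$, have conditional probability $\gtrsim1$. Lemma \ref{lem_vc} applies to them.

The remainder $\ell(a+d)-\ell(a)-\ell'(a)d$ is always nonnegative, and it is $\gtrsim\min\{d^2,1\}$ if $|a|\le1$. Hence, with probability at least $1-e^{-t}$,
\[
Q(v)\ge v^TP_n\xi+c_1\sigma\min\{\|v\|^2,1\}\qquad\text{for all }v.
\]

\textit{Proof of (i).} Let $\rho:=C(\sqrt{\sigma\mu}+\|g\|)/\sigma$ with $C$ large. Our assumptions give $\rho\le1/2$. On the two events above, $Q>0$ on the sphere of radius $\rho$. As $Q$ is convex and $Q(0)=0$, it is positive outside this sphere too. So $\|\hat v\|\le\rho$. The component of $\hat\gamma$ along $\beta^*$ is then at least $\tau_0/2$, and $\|\Pi\hat\gamma\|\le\rho$. Thus $\|\hat\beta-\beta^*\|\lesssim\sigma\rho$. Also $|\hat\tau-\tau_0|\le\|T\hat v\|\lesssim\rho/\sigma$.

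\textit{Proof of (ii).} For fixed $\lambda>0$, write $Q(-\lambda g)=-\lambda g^TP_n\xi+X$, with $X\ge0$. Since $g\perp\gamma_0$, the line through $\gamma_0$ in direction $g$ stays at distance at least $\tau_0$ from the origin. By \eqref{eq_hess} and Markov's inequality, $X\le C_4\sigma\lambda^2\|g\|^2$ with probability at least $0.9$. By \eqref{eq_grad}, $g^TP_n\xi\ge\|g\|^2/2$. Take $\lambda=1/(4C_4\sigma)$. The point $\gamma_0-\lambda g$ has norm $\lesssim1/\sigma$ and is therefore feasible. So
\[
-\frac{\|g\|^2}{16C_4\sigma}\ge Q(\hat v)\ge\hat v^TP_n\xi\ge-\|g\|\,\|\Pi\hat\gamma\|-C\sqrt{\sigma\mu}\,\rho.
\]
Here $\rho\lesssim\|g\|/\sigma$, so the last term is at most half of the left-hand side in absolute value. Hence $\|\Pi\hat\gamma\|\gtrsim\|g\|/\sigma$. Dividing by $\hat\tau\lesssim1/\sigma$ proves (ii).
\end{proof}

\section{One step of the matching estimator}\label{sec_match}
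Here we work under the assumptions of Theorem \ref{thm_match}, and constants may also depend on $\pi_0$. Let $F(a):=\Prob[a+\zeta>0]$, so that $\E[y\mid x]=2F(x^T\beta^*)-1$.

\subsection{Drift and second moment}

\begin{lem}\label{lem_step}
Let $b$ be a fixed unit vector at angle $\theta\in[0,\pi]$ from $\beta^*$, and let $S$ be computed from $N\ge2$ observations as in Section \ref{sub_match}. Then
\[
\E\,\beta^{*T}S\ge cN\sin^2\theta-C\sin\theta,\qquad\E\|S\|^2\lesssim(1+N\theta)^2+pN(\eta+\theta).
\]
\end{lem}

\begin{proof}
Write $\beta^*=b\cos\theta+b'\sin\theta$ with a unit vector $b'\perp b$. Let $U:=x^Tb$, $Z:=x^Tb'$ and $G(a,z):=F(a\cos\theta+z\sin\theta)$. This function is monotone in $a$ and nondecreasing in $z$.

Each bin $I$ has probability between $c/N$ and $1/(2N)$. So it contains exactly two observations with probability $\pi_I\gtrsim1$. Given the assignment of observations to bins, the pairs in different bins are independent. Let $\E_I$ be the expectation for two independent observations conditioned to lie in $I$, and
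\[
\psi_I:=\E_I(y-y')(x-x')=2\,\E_I\big(G(U,Z)-G(U',Z')\big)(x-x').
\]
Then
\begin{align}
\E\,\beta^{*T}S&=\sin\theta\sum_I\pi_I\,b'^T\psi_I,\label{eq_S1}\\
\E\|S\|^2&\le\Big(\sum_I\|\psi_I\|\Big)^2+4\sum_I\E_I\|x-x'\|^21\{y\ne y'\}.\label{eq_S2}
\end{align}
By Lemma \ref{lem_mom}, for every unit vector $v$ and every $q\ge0$,
\begin{equation}\label{eq_bin}
\E_I\,q(Z)|v^T(x-x')|\lesssim\int q(z)e^{-|z|/C}dz.
\end{equation}

\textit{The size of the means.} Let $a_I$ be the midpoint of $I$, and put
\[
o_I(z):=\sup_{a\in I}|G(a,z)-G(a_I,z)|,\qquad d_I(z):=|G(a_I,z)-G(a_I,0)|.
\]
Monotonicity gives $\sum_Io_I(z)\le1$. Moreover $d_I(z)\le\Prob[|\zeta+a_I\cos\theta|\le|z|\sin\theta]$, and so
\[
\sum_Id_I(z)\lesssim1+N(1+|z|)\sin\theta.
\]
Indeed, this is trivial if $\sin\theta\ge1/2$, and otherwise the points $a_I\cos\theta$ are at least $r/(2N)$ apart. Subtract the constant $G(a_I,0)$ from both values of $G$ in $\psi_I$. Then \eqref{eq_bin} yields $\sum_I\|\psi_I\|\lesssim1+N\sin\theta$.

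\textit{The drift.} Replace $U$ and $U'$ by $a_I$ in $b'^T\psi_I$. By \eqref{eq_bin} and $\sum_Io_I\le1$, the absolute errors sum to $O(1)$. What remains is
\[
2\,\E_I\big(G(a_I,Z)-G(a_I,Z')\big)(Z-Z').
\]
The integrand is nonnegative. We keep only $Z\in[r/2,r]$ and $Z'\in[-r,-r/2]$, which has probability $\gtrsim1$. So the expectation is
\[
\gtrsim\Prob[|\zeta+a_I\cos\theta|<(r/2)\sin\theta].
\]
If $|\zeta|\le r/8$, the set of $a\in[-r,r]$ with $|\zeta+a\cos\theta|<(r/2)\sin\theta$ contains an interval of length $(r/4)\sin\theta$. For $\sin\theta\ge1/2$ it contains $(-r/8,r/8)$. Otherwise it contains the open interval of radius $(r/2)\sin\theta$ around $-\zeta/\cos\theta$. Thus it contains at least $N\sin(\theta)/4-1$ midpoints. Summing over $I$ in \eqref{eq_S1} proves the first claim.

\textit{The variance.} The sign of $U$ is almost surely constant within a bin. So $y\ne y'$ forces $y\ne\sign U$ or $y'\ne\sign U'$. As $\E_I\|x'\|^2\lesssim p$, the last sum in \eqref{eq_S2} is
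\[
\lesssim N\,\E(p+\|x\|^2)\big(1\{\sign U\ne\sign u\}+1\{y\ne\sign u\}\big).
\]
We apply Lemma \ref{lem_mom} to each coordinate of $x$. The first indicator describes two wedges of angle $\theta$ and contributes $\lesssim Np\theta$. The second contributes $\lesssim Np\int q(u)e^{-|u|/C}du$, where $q(u)$ is the probability of a wrong label at index $u$. On each half-line $q$ is nonincreasing in $|u|$, so this integral is $\lesssim\int_{-r}^rq\lesssim\eta$.
\end{proof}

\section{Proofs of the main theorems}\label{sec_proofs}

\subsection{Logistic regression}

\begin{thm}\label{thm_general}
Let $x$ be $L$-regular, let \eqref{eq_noise} hold, and let $0<\sigma\le1/2$, $t>0$ and $M\ge1/\mu$. With probability at least $1-2e^{-t}$,
\[
\|\hat\beta-\beta^*\|\lesssim\sqrt{\sigma\mu}+\mu+\inf_{0\le s\le3}\Delta_s(\beta^*)\,\sigma^{1+s}.
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem_kernel}, it suffices to prove the bound with $\|g\|$ as the last term. If $\mu\le c\sigma$ and $\|g\|\le c\sigma$, this is Proposition \ref{prop_local}(i). Otherwise $\sigma\lesssim\mu+\|g\|$, and Proposition \ref{prop_crude} gives the bound.
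\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
For (a), use Theorem \ref{thm_general} with $s=1$ and Lemma \ref{lem_every}. For (b), use $s=3$ and Proposition \ref{prop_most}. In (c) we have $\|g\|\lesssim\sigma^2$, so Proposition \ref{prop_local}(i) applies for small $\sigma$. Combine it with the bound for $\kappa$ in Lemma \ref{lem_every}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sharp}]
Take $t=3$, so that $\mu\sim p/n$ and $M\ge1/\mu$. For the directions in Proposition \ref{prop_laplace}, the assumptions on $n$ and $\sigma$ give $C\sqrt{\sigma\mu}\le\|g\|\le c\sigma$, and hence also $\mu\le c\sigma$. Proposition \ref{prop_local}(ii) gives the result, since $0.9-2e^{-3}>3/4$.
\end{proof}

\subsection{The matching estimator}

\begin{proof}[Proof of Theorem \ref{thm_match}]
The initial vector satisfies $\|\E a\|=2\|\E yx\|\le2$ and
\[
\beta^{*T}\E a=2\,\E(F(u)-F(u'))(u-u')\gtrsim1.
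\]
For the last inequality, keep only $u\in[r/2,r]$ and $u'\in[-r,-r/2]$, where $F(u)-F(u')\ge\pi_0$. Since $\E\|x\|^4\lesssim p^2$, we have $\E\|a-\E a\|^4\lesssim p^2/n^2$. So $a^T\beta^*\ge c\|a\|>0$ outside an event of probability $O(p^2/n^2)$. That event contributes $O(p^2/n^2)$ to the risk. From now on we condition on a value of $a$ outside it.

Every iterate satisfies $a^Tb\ge0$, and hence $\|b+\beta^*\|\ge c$. With $d:=\|b-\beta^*\|$, this gives $\sin\theta=d\|b+\beta^*\|/2\sim d\sim\theta$.

Since $S\perp b$, the vector $b+\lambda S/N$ has norm at least one. Normalizing it is a projection on the unit ball, which does not increase the distance to $\beta^*$. Neither does the reflection, as $a^T\beta^*>0$. By Lemma \ref{lem_step}, the distance $d_+$ after one step satisfies
\begin{align*}
\E[d_+^2\mid b]&\le d^2-2\lambda\,\E\beta^{*T}S/N+\lambda^2\E\|S\|^2/N^2\\
&\le(1-c\lambda+C\lambda^2)d^2+C\lambda\frac dN+C\lambda^2\Big(\frac1{N^2}+\frac{p(\eta+d)}{N}\Big)\\
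&\le\Big(1-\frac{c\lambda}2\Big)d^2+C\Big(\frac{\eta p}N+\frac{p^2}{N^2}\Big).
\end{align*}
The last line holds for $\lambda\le\lambda_0$, by the inequality of arithmetic and geometric means. Step $j$ uses $N\ge n/(8j^2)$ observations and is followed by $j-1$ further steps. Therefore
\[
\E\big[\|\tilde\beta-\beta^*\|^2\mid a\big]\lesssim\Big(1-\frac{c\lambda}2\Big)^J+\sum_{j\ge1}\Big(1-\frac{c\lambda}2\Big)^{j-1}\Big(j^2\frac{\eta p}n+j^4\frac{p^2}{n^2}\Big).
\]
The series converges. The first term is at most $C(L,\pi_0,\lambda)/n^2$, because $J\sim\sqrt n$.
\end{proof}

\appendix
\section{The lower bound for all estimators}\label{sec_app}

\begin{proof}[Proof of Proposition \ref{prop_lower}]
Let $\theta:=c_0\max\{\sqrt{\sigma p/n},p/n\}$ with a small constant $c_0$. Fix a unit vector $b$. By the Varshamov--Gilbert bound, there are unit vectors $w_1,\ldots,w_N\perp b$ at mutual distances $\gtrsim1$, with $N\ge2$ and $\log N\gtrsim p$. Let $P_j$ be the law of one observation under $\beta_j:=b\cos\theta+w_j\sin\theta$. We construct a law $Q$ with $n\,\mathrm{KL}(P_j\|Q)\lesssim c_0p$ for all $j$.

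If $\theta\le\sigma$, let $Q$ be the law under $b$. The model is logistic with length $\tau=\pi/(\sqrt3\sigma)$, so the divergence is the excess risk of $\tau b$ over the minimizer $\tau\beta_j$. By \eqref{eq_hess}, it is $\lesssim\theta^2/\sigma\le c_0p/n$.

If $\theta>\sigma$, then $\theta=c_0p/n$. Let $Q$ give label $y$ the probability $\Lambda(yx^Tb/\theta)$. Put $U:=x^Tb$ and $Z:=x^Tw_j$. The divergence is at most $\E\ell(yU/\theta)$, and by Lemma \ref{lem_mom},
\[
\E\ell(yU/\theta)\le\E e^{-|U|/\theta}+\E\frac{|U|}\theta1\{|U|\cos\theta\le\theta(|Z|+|\epsilon|)\}\lesssim\theta.
\]

Suppose that a test identifies a uniformly drawn index $j$ with probability at least $3/4$. By data processing, the divergence between the Bernoulli laws with means $3/4$ and $1/N$ is then $\lesssim c_0p$. But this divergence is $\gtrsim\log N\gtrsim p$, a contradiction for small $c_0$. The $\beta_j$ are at mutual distances $\gtrsim\theta$. So every estimator has error $\gtrsim\theta$ with probability at least $1/4$.

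The same holds for every rotation of the set $\{\beta_j\}$. Averaging over a uniformly random rotation makes $\beta^*$ uniform on the sphere.
\end{proof}

\end{document}
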